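# Profit guarantees under a manufacturer's component open-supply strategy with log-concave customer values

Claude

*Autonomous unpublished manuscript*

**Abstract:** A vertically integrated manufacturer that sells its key component to a rival loses some of its own sales and must leave the rival a margin. We ask how much of the gain from opening supply it can keep. We use the three-stage pricing game of Zhu, Qian, Liu, and Lu (2021), with customer values drawn from any log-concave density on an interval starting at zero. When the rival has the weaker brand and no outside option, the worst-case share is exactly $0.3107\ldots$, the root in $(0,1/2)$ of $(1-\kappa)^2\ln\frac{1-\kappa}{\kappa}=1-2\kappa$. For a weaker rival and nonincreasing densities, we find the exact worst-case share for every outside option up to the size of the gain. In that setting, without spillover or investment cost, supply opens whenever the outside option is at most $0.8648\ldots$ times the gain, and this constant is best possible. For a given log-concave density, that guarantee extends to all outside options below the gain if and only if the density is constant above the zero-cost monopoly price. The proofs connect the rival's margin with the distribution-dependent Pinsker inequality.

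# 1. Introduction

The owner of a key component technology can reserve the component for its own products or also sell it to other product manufacturers. Zhu et al. (2021) model this choice, taking BYD Auto's decision to sell its power batteries as their example. In their game, a vertically integrated manufacturer posts a wholesale price and its own product price. An exterior manufacturer with a different brand then either stays with its present supplier or switches and prices its product. For uniformly distributed customer values, they derive the prices, give a sufficient condition for closed supply, and examine the other cases numerically.

Opening supply creates value because a second brand can serve some customers more profitably than the first. With a per-unit wholesale price, however, the component owner cannot collect all of this value. The exterior manufacturer earns a margin on every unit it sells, including units that only replace the owner's sales. It must also earn enough to leave its present supplier.

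Known guarantees for double marginalization do not tell us what remains for the owner, because they compare *total* profits. The gain from opening can be an arbitrarily small part of total profit, so a manufacturer may satisfy such a guarantee simply by staying closed. This leads to two questions:

(1) What share of the gain from opening can the integrated manufacturer always keep?

(2) Does it open supply whenever the two manufacturers together would benefit? If not, how large can the discrepancy be?

We answer both for log-concave value densities. Let $G$ be the largest increase in joint profit that the second brand makes possible in the common market, and let the exterior manufacturer's outside option be $\rho G$. The first three results concern an exterior manufacturer with the weaker brand.

First, when $\rho=0$ the integrated manufacturer keeps at least $\kappa^*G$, where $\kappa^*=0.3107\ldots$, and no larger constant is valid. It achieves this by moving sales the fraction $\kappa^*$ of the way from their closed-supply levels to their jointly optimal levels. The same constant holds for any number of weaker exterior manufacturers with distinct brand values, if the owner may choose whom to supply and set individual wholesale prices, possibly below cost.

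Second, for nonincreasing densities we determine the exact worst-case share $\Phi(\rho)$ for all $\rho\in[0,1]$. This gives the exact zone of outside options and spillovers in which supply is certain to open. If all log-concave densities are allowed, then for every $\rho>0$ there are markets in which the owner keeps no part of the gain. A signing bonus paid to the exterior manufacturer restores $\Phi$.

Third, without spillover or investment cost, supply opens whenever it is jointly beneficial if and only if the density is constant above the zero-cost monopoly price. The uniform model therefore hides an inefficiency that is present under every log-concave density that is not constant on that range.

Finally, we consider an exterior manufacturer with the stronger brand. The wholesale price ceiling imposed by Zhu et al. then rules out any positive guarantee. Without the ceiling, the exact guarantee is $1/e$ for $\rho\le 1/e$ and $\rho\ln(1/\rho)$ for $1/e\le\rho\le1$.

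Section 2 reviews related work, Section 3 describes the model, Section 4 states the results, and Section 5 concludes. Appendix A tabulates $\Phi$, and Appendix B contains all proofs.

# 2. Literature review

Three streams of research are relevant: component supply and dual distribution, worst-case analysis of double marginalization, and market segmentation with log-concave values.

## 2.1. Component supply and dual distribution

Chiang, Chhajed, and Hess (2003) show that a manufacturer's direct channel can restrain a retailer's price even if it makes no sales. Arya, Mittendorf, and Sappington (2007) show that encroachment by a supplier can benefit its buyer. Venkatesh, Chintagunta, and Mahajan (2006) and Xu, Gurnani, and Desiraju (2010) study the role a proprietary component manufacturer should take. Wadhwa and Kavitha (2026) compare the operating regimes of an encroaching supplier under linear demand, including one in which the buyer is held to break-even. Inderst and Shaffer (2019) study channel management when retailers have profitable outside options. These papers characterize prices and channel structures, whereas we seek bounds that hold across a class of distributions.

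## 2.2. Worst-case analysis of double marginalization

Bresnahan and Reiss (1985) relate the division of margins in a channel to the curvature of demand. Perakis and Roels (2007) bound the efficiency loss of price-only contracts in newsvendor supply chains. Aggarwal et al. (2022) and Liu et al. (2026) bound the revenue of a seller who reaches buyers through intermediaries. For a single buyer with a monotone hazard rate, Lemma 3.8 of Liu et al. gives the seller $1/e$ of the revenue it would earn without the intermediary. The seller in these models has no product of its own to cannibalize.

## 2.3. Market segmentation and log-concavity

Our demand model is that of Mussa and Rosen (1978), written in cumulative quantities as in the upgrades approach of Johnson and Myatt (2003). The use of Prékopa's theorem to make first-order conditions sufficient in price competition is due to Caplin and Nalebuff (1991), who also give uniqueness results. We use a sharp quadratic lower bound on binary relative entropy. It goes back to Hoeffding (1963) and is the two-point case of the refined Pinsker inequality of Ordentlich and Weinberger (2005).

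The closest works are Zhu et al. (2021), whose game we use, and Liu et al. (2026), whose bound concerns a seller with no competing product and a buyer with no outside option. We know of no earlier tight bound on the gain over closed supply. Our results show that $1/e$ is not a valid guarantee for this gain when the buyer has the weaker brand, and they identify the curve that replaces it.

# 3. Model setting

Subsection 3.1 gives the assumptions, and Subsection 3.2 expresses demand and profit in terms of quantities. Table 1 collects the main notation.

Table 1. Notations

| Notations | Definitions |
|---|---|
| $M_i,\ M_e$ | The vertically integrated manufacturer and the exterior manufacturer |
| $w,\ p_i,\ p_e$ | The component wholesale price and the two product prices |
| $m_i,\ m_e$ | The unit assembly and sale costs |
| $\theta$ | The perceived value of $M_e$'s product relative to $M_i$'s |
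| $A,\ \hat A$ | The market size under closed and under open supply |
| $K,\ \pi^0$ | The investment needed to open supply, and $M_e$'s outside option |
| $x,\ y$ | Sales of the stronger brand, and total sales, per unit of market |
| $G=\hat A g$ | The largest joint gain from the second brand |
| $N$ | The spillover benefit net of investment |
| $H,\ r$ | The realized joint gain and $M_e$'s profit, per unit of market |
| $\rho$ | The relative outside option $\pi^0/G$ |
| $\Delta$ | The part of the gain that $M_i$ can keep |

## 3.1. Assumptions and game sequence

**Industry structure.** Each product contains one component, whose production cost is normalized to zero. The other unit costs are $m_i,m_e\ge0$. If $M_e$ stays with its present supplier, it earns $\pi^0\ge0$. Zhu et al. derive $\pi^0$ from a separate market, and we treat it as a free parameter.

**Market structure.** Under closed supply, $M_i$ is a monopolist in a market of size $A>0$. Opening costs $K\ge0$, and the two manufacturers then compete in a common market of size $\hat A\ge A$.

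**Customer preferences.** A customer of type $v$ values $M_i$'s product at $v$ and $M_e$'s at $\theta v$, where $\theta>0$ and $\theta\ne1$. She buys the product with the larger surplus if that surplus is nonnegative. Throughout the paper, $v$ has a log-concave density $f$ that is positive on $(0,\bar v)$ and zero elsewhere, with $m_i<\bar v\le\infty$. The uniform, exponential, and half-normal densities are nonincreasing examples.

Information is complete, and the game has three stages.

Stage 1. $M_i$ decides whether to open supply.

Stage 2. If supply is open, $M_i$ commits to an *offer* $(p_i,w)$ with $p_i,w\ge0$.

Stage 3. $M_e$ accepts if its best profit under the offer is at least $\pi^0$, and then sets a profit-maximizing price $p_e\ge0$.

As in Zhu et al., $M_i$ opens if and only if some accepted offer leaves it at least its closed-supply profit after paying $K$. They also impose the ceiling

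$$w\le p_i-m_e, \tag{1}$$

to keep $M_e$ from buying finished products from $M_i$. When $\theta<1$, the ceiling holds automatically if $M_e$ sells anything, since then $w+m_e<p_e<\theta p_i$. When $\theta>1$, we treat the game both with and without it.

## 3.2. Demand functions

Let $\bar F=1-F$ be the survival function and let $P=\bar F^{-1}$, with $P(0)=\bar v$ and $P(1)=0$. Put

$$\varphi(q)=f(P(q)),\qquad R(q)=qP(q),\qquad R_c(q)=R(q)-cq,\qquad V(c)=\max_{0\le q\le1}R_c(q),$$

where $R(0)=0$. If $\bar v<\infty$, let $\varphi(0)$ be the limit of $f$ at $\bar v$, which is finite.

Prékopa's (1973) theorem states that marginals of log-concave functions are log-concave. Hence $\bar F$ is log-concave, that is, $q/\varphi(q)$ is nondecreasing. Since $R'=P-q/\varphi$, the continuous function $R$ is strictly concave on $[0,1]$, and $R_c$ has a unique maximizer $q(c)$. For $c\ge\bar v$ this maximizer is zero. For $0\le c<\bar v$, the quantity $q=q(c)$ lies in $(0,1)$ and satisfies

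$$P(q)-c=\frac{q}{\varphi(q)},\qquad V(c)=\frac{q^2}{\varphi(q)}. \tag{2}$$

Write

$$z=q(m_i),\qquad a=\frac{m_e}{\theta},\qquad b=\frac{m_i-m_e}{1-\theta}.$$

Under closed supply, $M_i$ sells $z$ per unit of market and earns $AV(m_i)$ in total.

Under open supply, let $x$ be the sales of the stronger brand and $y$ total sales, per unit of market, so that $0\le x\le y\le1$. When $0<\theta<1$, the prices that produce these sales and the joint profit $J$ per unit of market are

$$p_e=\theta P(y),\qquad p_i=p_e+(1-\theta)P(x),\qquad J(x,y)=\theta R_a(y)+(1-\theta)R_b(x). \tag{3}$$

When $\theta>1$, they are

$$p_i=P(y),\qquad p_e=p_i+(\theta-1)P(x),\qquad J(x,y)=R_{m_i}(y)+(\theta-1)R_b(x). \tag{4}$$

Let $(x^*,y^*)$ maximize $J$, and define

$$g=J(x^*,y^*)-V(m_i),\qquad G=\hat Ag,\qquad N=(\hat A-A)V(m_i)-K.$$

We assume $g>0$ throughout and put $\rho=\pi^0/G$. Opening can raise the manufacturers' total profit above $AV(m_i)+\pi^0$ exactly when $N+G>\pi^0$.

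For a given offer, let $H=J-V(m_i)$ be the realized joint gain and $r$ the profit of $M_e$, both per unit of market. The offer is accepted when $r\ge\rho g$, and $M_i$ then earns $N+\hat A(H-r)$ more than under closed supply. We study

$$\Delta=\hat A\,\sup\{H-r:\ \text{the offer is accepted}\},$$

with $\Delta=-\infty$ if no offer is accepted. The ratio $\Delta/G$ is the share of the gain that $M_i$ can keep.

# 4. Model analysis

We work backwards through the three stages.

## 4.1. The exterior manufacturer's sourcing and pricing problem

It is convenient to fix the sales that $M_i$ wants to induce and ask what margin $\mu=p_e-w-m_e$ it must concede. The sign of the resulting $w$ is checked wherever we use the answer.

**Proposition 1 (Margin of the exterior manufacturer).** *Let the product prices be given by (3) or (4). In each case below, $p_e$ is the unique best response to $p_i$ and $w=p_e-m_e-\mu$.*

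i. *$0<\theta<1$, $0<x<y<1$, and $\mu=r(x,y)/(y-x)$, where*
$$r(x,y)=\frac{(y-x)^2}{\varphi(y)/\theta+\varphi(x)/(1-\theta)}.$$
*No other margin induces these sales.*

ii. *$0<\theta<1$, $\bar v<\infty$, $0=x<y<1$, and $r(0,y)\le\mu y\le\theta y^2/\varphi(y)$.*

iii. *$\theta>1$, $0<x<y<1$, and $\mu=(\theta-1)x/\varphi(x)$.*

iv. *$\theta>1$, $0<x=y<1$, and $(\theta-1)x/\varphi(x)\le\mu\le\theta x/\varphi(x)$.*

When both brands sell, the sales determine $M_e$'s profit. In cases ii and iv, $M_i$'s unsold product puts a kink in $M_e$'s demand, so a range of margins is possible.

In case i, minimizing a quadratic gives

$$r(x,y)=\min_{u}\left\{\theta\,\frac{(y-u)^2}{\varphi(y)}+(1-\theta)\,\frac{(u-x)^2}{\varphi(x)}\right\}, \tag{5}$$

with the minimum attained in $[x,y]$. If $x<z<y$, the choice $u=z$ bounds $M_e$'s profit by one term for its $y-z$ new customers and another for the $z-x$ customers it takes from $M_i$. This lets us treat market expansion and cannibalization separately.

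## 4.2. The vertically integrated manufacturer's pricing problem

Define

$$\alpha(\kappa)=\frac{(1-\kappa)^2}{1-2\kappa}\ln\frac{1-\kappa}{\kappa}\quad(0<\kappa<1),\qquad \alpha(1/2)=1/2.$$

**Lemma 1:** *Let $0<\kappa<1$ and $s_0,s_1\in[0,1]$, and suppose that $q=(1-\kappa)s_0+\kappa s_1$ lies in $(0,1)$. Then*
$$R(q)-(1-\kappa)R(s_0)-\kappa R(s_1)\ \ge\ \alpha(\kappa)\,\frac{(q-s_0)^2}{\varphi(q)}.$$
*If $s_0=0$, the inequality also holds with $\ln(1/\kappa)$ in place of $\alpha(\kappa)$.*

By concavity, moving a fraction $\kappa$ of the way to the joint optimum realizes more than the fraction $\kappa$ of the gain. Lemma 1 bounds the excess by terms of the same form as those in (5).

**Scenario I:** $0<\theta<1$. The exterior manufacturer has the weaker brand.

**Lemma 2:** *We have $a<m_i<b$ and $x^*=q(b)<z<y^*=q(a)$. For $0<\kappa<1$, the sales*
$$x_\kappa=(1-\kappa)z+\kappa x^*,\qquad y_\kappa=(1-\kappa)z+\kappa y^*$$
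*are induced by an offer with $0\le w\le p_i-m_e$, and under this offer*
$$H\ \ge\ \kappa g+\alpha(\kappa)\,r. \tag{6}$$

If $\alpha(\kappa)=1$, then (6) says that $M_i$ keeps at least $\kappa g$. A large outside option forces it further along the same segment. The next lemma describes the resulting bound.

**Lemma 3:** *The function $\alpha$ is strictly convex and decreases from $\infty$ to $0$. Let $\kappa^*=0.3107\ldots$ solve $\alpha(\kappa^*)=1$, let $\rho^*=-1/\alpha'(\kappa^*)\approx0.2875$, and define*
$$\Phi(\rho)=\min_{\kappa^*\le\kappa<1}\big\{\kappa-(1-\alpha(\kappa))\rho\big\},\qquad 0\le\rho\le1. \tag{7}$$
*Then $\Phi$ equals $\kappa^*$ on $[0,\rho^*]$ and is strictly decreasing on $[\rho^*,1]$. With $\bar\rho=\max\{\rho,\rho^*\}$,*
$$\Phi(\rho)=\min_{0<\kappa<1}\{\kappa+\alpha(\kappa)\bar\rho\}-\bar\rho\ \le\ 1-\bar\rho. \tag{8}$$

Appendix A gives $\Phi$ in parametric form. In particular, $\Phi(1/2)=1/4$, the zero of $\Phi$ is $\rho_0=0.8648\ldots$, and $\Phi(1)=-0.1127\ldots$.

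In the main result below, a *signing bonus* is a nonnegative lump sum that $M_i$ pays to $M_e$ on acceptance. Bonuses are allowed only where we say so.

**Proposition 2 (Exact worst-case share in scenario $0<\theta<1$).** *Let $0\le\rho\le1$.*

i. *Suppose that $\rho=0$, or that $f$ is nonincreasing, or that a signing bonus is allowed. Then some accepted offer lets $M_i$ keep at least $\Phi(\rho)G$, so that*
$$\Delta\ge\Phi(\rho)\,G.$$

ii. *For $f(v)=e^{-v}$ and $\pi^0=\rho G$, the infimum of $\Delta/G$ over $\theta\in(0,1)$, $m_i$, and $m_e$ equals $\Phi(\rho)$, whether or not a signing bonus is allowed.*

For $\rho=0$, the guarantee is achieved by inducing $(x_{\kappa^*},y_{\kappa^*})$. The fraction $\kappa^*$ does not depend on the density, the costs, or $\theta$.

The worst cases in part ii are of two kinds. For $\rho<1/2$, the exterior brand is very weak and the gain comes from new customers. For $\rho>1/2$, the brands are almost equal and the gain comes from moving existing customers to a cheaper producer.

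The conditions in part i cannot all be dropped.

**Proposition 3 (Failure for increasing densities).** *For every $\rho>0$, there is an instance with $\theta=1/2$, $F(v)=v^n$ on $[0,1]$, and $\pi^0=\rho G$ in which $\Delta<0$.*

In these instances, per-unit prices cannot transfer even a small part of $G$ to $M_e$ without destroying the entire joint gain.

The constant $\kappa^*$ also survives when supply is open to many buyers. Suppose there are finitely many exterior manufacturers, with distinct perceived values $\theta_j\in(0,1)$, costs $m_j\ge0$, and zero outside options. Now $M_i$ chooses whom to supply, its own price, and a wholesale price for each buyer. In this extension only, wholesale prices may be below the component cost. The buyers then set prices simultaneously, and $G$ is computed from the joint optimum over all brands.

**Proposition 4 (Several exterior manufacturers).** *In this extension, for every log-concave $f$, there is an offer under which the buyers' pricing game has a unique pure equilibrium and $M_i$ keeps at least $\kappa^*G$.*

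**Scenario II:** $\theta>1$. The exterior manufacturer has the stronger brand.

**Proposition 5 (Worst-case share in scenario $\theta>1$).**

i. *Under the ceiling (1), no positive share is guaranteed. If $v$ is uniform on $[0,1]$, $m_i=m_e=0$, and $1<\theta\le2$, then $G>0$ and $\Delta\le0$.*

ii. *Without the ceiling, let $0\le\rho\le1$ and $\tilde\rho=\max\{\rho,1/e\}$. For every log-concave $f$, some accepted offer lets $M_i$ keep at least $\tilde\rho\ln(1/\tilde\rho)\,G$. If $f(v)=e^{-v}$ and $m_e>\theta m_i$, then $\Delta$ equals this amount.*

Without the ceiling, the stronger brand acts as a reseller of a quality upgrade, and the known constant $1/e$ reappears. Since $\kappa^*<1/e$, the weaker partner is then the harder one to profit from in the worst case.

## 4.3. The vertically integrated manufacturer's supply strategy problem

Zhu et al. (2021, Proposition 7) give a zone in which supply is certainly closed. We now describe the zone in which it is certainly open.

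**Proposition 6 (Distribution-free open-supply zone).** *Fix $\rho\ge0$ and $\sigma\in\mathbb R$. Consider all instances with $0<\theta<1$, a nonincreasing log-concave density, $\pi^0=\rho G$, and $N=\sigma G$. Supply opens in all of them if and only if*
$$\rho\le1\quad\text{and}\quad\sigma\ge-\Phi(\rho).$$

Within this class, if $N=0$, supply opens whenever $\pi^0\le\rho_0G$. For every ratio between $\rho_0$ and $1$, there are instances in which it stays closed although opening would raise joint profit. A net spillover of $0.113\,G$ is enough to open supply whenever $\pi^0\le G$.

The last result identifies the densities for which no spillover is needed.

**Proposition 7 (Efficient opening).** *Fix a log-concave $f$ and let $N=0$. The following are equivalent.*

i. *Supply opens for all $\theta\in(0,1)$, all costs with $G>0$, and all $\pi^0<G$.*

ii. *The density $f$ is constant on $(P(q(0)),\bar v)$.*

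For a uniform density, the jointly optimal sales can be induced while leaving $M_e$ exactly $G$. The integrated manufacturer can therefore match any outside option up to $G$ without loss. Proposition 7 shows that this property characterizes uniformity above the zero-cost monopoly price.

# 5. Conclusion

We have measured the open-supply strategy by what it adds to the closed-supply profit, for log-concave customer values.

For the vertically integrated manufacturer, there are three lessons. (1) Against weaker brands without outside options, moving sales about 31% of the way to the joint optimum secures about 31% of the gain. (2) Against one weaker brand, with a nonincreasing density and $N\ge0$, opening is worthwhile whenever the partner's outside option is at most 86% of the gain. (3) Against a stronger brand, the wholesale price ceiling can remove the owner's entire share.

For the exterior manufacturer with the weaker brand, there are two. (1) Creating more value than its outside option does not ensure that it will be supplied, although the uniform model suggests otherwise. (2) When the density is increasing, an agreement may require a signing bonus.

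Several questions remain open. Our worst cases in Scenario I are limits as $\theta\to0$ or $\theta\to1$, and we do not know the exact guarantee for a fixed $\theta$. We also do not know the guarantee for several buyers when they have positive outside options, or when wholesale prices must be nonnegative or equal across buyers.

# Appendix A. Values of the guarantee

Substitute $\kappa=1/(1+e^{\varepsilon})$. Then

$$\alpha(\kappa)=\frac{\varepsilon}{1-e^{-2\varepsilon}}, \tag{9}$$

and $\kappa^*$ corresponds to the positive root $\varepsilon^*\approx0.7968$ of $\varepsilon=1-e^{-2\varepsilon}$. Put $T(\varepsilon)=e^{\varepsilon}-(1+2\varepsilon)e^{-\varepsilon}$. The first-order condition $\alpha'(\kappa)=-1/\rho$ in (8) gives the decreasing part of $\Phi$ as

$$\rho=\frac{(1-e^{-\varepsilon})^2}{T(\varepsilon)},\qquad \Phi(\rho)=1-\rho-\frac{e^{\varepsilon}-1-\varepsilon}{T(\varepsilon)},\qquad \varepsilon\le\varepsilon^*,$$

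with limits taken at $\varepsilon=0$.

Table A1. The guarantee $\Phi$ (rounded)

| $\varepsilon$ | $0.797$ | $0.4$ | $0$ | $-0.4$ | $-0.843$ | $-1.069$ |
|---|---|---|---|---|---|---|
| $\rho$ | $0.287$ | $0.381$ | $0.5$ | $0.650$ | $0.865$ | $1$ |
| $\Phi(\rho)$ | $0.311$ | $0.297$ | $0.25$ | $0.161$ | $0$ | $-0.113$ |

# Appendix B. Proofs

**Proof of Proposition 1.** Fix $p_i$, and let $D(p)$ be $M_e$'s demand per unit of market at price $p$. The pairs $(v,p)$ for which type $v$ buys from $M_e$ form a convex set, so $D$ is log-concave by Prékopa's theorem. Hence $(p-w-m_e)D(p)$ is strictly log-concave on the interval where it is positive.

Since $D$ is continuous, a best response with positive sales has a positive margin. It follows that a price $p_e>0$ with $D(p_e)>0$ is a best response if and only if

$$\mu\,|D'_-(p_e)|\ \le\ D(p_e)\ \le\ \mu\,|D'_+(p_e)|, \tag{10}$$

and it is then the only one.

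For $\theta<1$,
$$D(p)=\Big[\bar F\Big(\frac p\theta\Big)-\bar F\Big(\frac{p_i-p}{1-\theta}\Big)\Big]^+.$$
In case i, both slopes in (10) equal $\varphi(y)/\theta+\varphi(x)/(1-\theta)$. In case ii, the right slope has this value and the left slope is $\varphi(y)/\theta$.

For $\theta>1$,
$$D(p)=\bar F\Big(\max\Big\{\frac p\theta,\ \frac{p-p_i}{\theta-1}\Big\}\Big).$$
In case iii, both slopes equal $\varphi(x)/(\theta-1)$. In case iv, the right slope has this value and the left slope is $\varphi(x)/\theta$. Substitution in (10) gives the four claims. ∎

**Proof of Lemma 1.** We use the following inequality (Hoeffding 1963; Ordentlich and Weinberger 2005). For $\lambda\in[0,1]$ and $\kappa\in(0,1)$,

$$\mathrm{KL}(\lambda\|\kappa):=\lambda\ln\frac\lambda\kappa+(1-\lambda)\ln\frac{1-\lambda}{1-\kappa}\ \ge\ \frac{\ln((1-\kappa)/\kappa)}{1-2\kappa}\,(\lambda-\kappa)^2, \tag{11}$$

where $0\ln0=0$ and the coefficient is $2$ at $\kappa=1/2$.

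The derivative of $P(s)$ with respect to $\ln s$ is $-s/\varphi(s)$, which is nonincreasing. So $P$ is concave in $\ln s$ and lies below its tangent at $q$. Multiplying by $s$ gives

$$R(s)\le sP(q)-\frac{q}{\varphi(q)}\,s\ln\frac sq,\qquad 0\le s\le1.$$

Average this inequality at $s_0$ and $s_1$ with weights $1-\kappa$ and $\kappa$. Put $\lambda=\kappa s_1/q$, so that $1-\lambda=(1-\kappa)s_0/q$. We obtain

$$R(q)-(1-\kappa)R(s_0)-\kappa R(s_1)\ \ge\ \frac{q^2}{\varphi(q)}\,\mathrm{KL}(\lambda\|\kappa).$$

Since $\lambda-\kappa=(1-\kappa)(q-s_0)/q$, the first claim follows from (11). If $s_0=0$, then $\lambda=1$ and $\mathrm{KL}(\lambda\|\kappa)=\ln(1/\kappa)$. ∎

**Proof of Lemma 2.** Because $m_i=\theta a+(1-\theta)b$,
$$J(x,y)=\theta R_{m_i}(y)+(1-\theta)R_{m_i}(x)+\theta(m_i-a)(y-x).$$
Thus $g>0$ forces $a<m_i$, and hence $m_i<b$. The two terms of $J$ in (3) are maximized separately at $q(a)$ and $q(b)$. These satisfy $q(b)<z<q(a)$, so together they form the unique joint optimum.

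We have $0<x_\kappa<y_\kappa<1$, so Proposition 1(i) applies. The margin satisfies $\mu\le\theta y/\varphi(y)$, and $y\le y^*$. Therefore

$$w=\theta(P(y)-a)-\mu\ \ge\ \theta R_a'(y)\ \ge\ 0. \tag{12}$$

Also $w+m_e<p_e<p_i$.

Apply Lemma 1 with $s_0=z$, once with $s_1=y^*$ and once with $s_1=x^*$. Costs are linear and $J(z,z)=V(m_i)$, so
$$H-\kappa g\ \ge\ \alpha(\kappa)\left[\theta\frac{(y_\kappa-z)^2}{\varphi(y_\kappa)}+(1-\theta)\frac{(z-x_\kappa)^2}{\varphi(x_\kappa)}\right].$$
By (5), the bracket is at least $r$. ∎

**Proof of Lemma 3.** Write $\alpha(\kappa)=(1-\kappa)^2/\Lambda(\kappa)$, where
$$\Lambda(\kappa)=\int_0^1\kappa^s(1-\kappa)^{1-s}\,ds$$
is positive and concave. The function $u^2/\Lambda$ is jointly convex in $(u,\Lambda)$ and decreasing in $\Lambda$, so $\alpha$ is convex. By (9) it is analytic and not affine, so it is strictly convex.

We have $\alpha(\kappa)\to\infty$ as $\kappa\to0$ and $\alpha(\kappa)/(1-\kappa)\to0$ as $\kappa\to1$. Hence $\alpha'$ increases from $-\infty$ to $0$. For $\rho>0$, the function $\kappa+\alpha(\kappa)\rho$ therefore has a unique minimizer on $(0,1)$, given by $\alpha'(\kappa)=-1/\rho$. This minimizer increases with $\rho$ and equals $\kappa^*$ at $\rho^*$.

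If $\rho\le\rho^*$, the minimum in (7) is attained at $\kappa^*$ and equals $\kappa^*$. If $\rho>\rho^*$, it is attained at the unconstrained minimizer, where $\alpha<1$. This proves the equality in (8) and the strict decrease. Letting $\kappa\to1$ gives the inequality in (8). ∎

**Proof of Proposition 2(i).** If $\rho=0$, use Lemma 2 with $\kappa=\kappa^*$.

Otherwise, put $r_1=r(x^*,y^*)$. The profit $r(x_\kappa,y_\kappa)$ is continuous in $\kappa$, with limits $0$ and $r_1$ at the ends of $(0,1)$. If $\bar\rho g<r_1$, choose $\kappa$ so that this profit equals $\bar\rho g$. The offer is accepted, and (6) and (8) give
$$H-r\ge\big(\kappa+\alpha(\kappa)\bar\rho-\bar\rho\big)g\ge\Phi(\rho)g.$$

Now suppose $r_1\le\bar\rho g$. It suffices to induce $(x^*,y^*)$ while leaving $M_e$ exactly $\bar\rho g$, because $M_i$ then keeps $(1-\bar\rho)g\ge\Phi(\rho)g$. In each of the three cases below, (12) shows that $w\ge0$.

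*A bonus is allowed.* Use the offer with profit $r_1$ and pay the difference.

*The optimum has $x^*=0$.* Then $\bar v\le b<\infty$, and by (2),
$$r_1\le\bar\rho g\le g\le\theta V(a)=\frac{\theta (y^*)^2}{\varphi(y^*)}.$$
Proposition 1(ii) supplies the offer.

*The optimum has $x^*>0$ and $f$ is nonincreasing.* Then $P$ is convex. For $0\le c<\bar v$ and $q=q(c)$, the tangent at $q$ and (2) give $P(u)-c\ge(2q-u)/\varphi(q)$. Hence

$$V(c)-R_c(u)\le\frac{(q-u)^2}{\varphi(q)}. \tag{13}$$

Since $\theta R_a+(1-\theta)R_b=R_{m_i}$, we also have, for any $f$,

$$g=\min_{0\le u\le1}\big\{\theta[V(a)-R_a(u)]+(1-\theta)[V(b)-R_b(u)]\big\}, \tag{14}$$

with the minimum at $u=z$. Comparing (14) with (5) through (13) gives $g\le r_1$. Thus $r_1=\bar\rho g$, and Proposition 1(i) supplies the offer. ∎

**Proof of Proposition 2(ii).** The lower bound is part i. For the upper bound, note that the exponential density has
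$$\varphi(q)=q,\qquad q(c)=e^{-1-c},\qquad R_c(u)=u\Big(1+\ln\frac{q(c)}u\Big).$$

*Step 1: the instances.* Fix $\kappa\in[\kappa^*,1)$ with $\kappa\ne1/2$. Put
$$\alpha=\alpha(\kappa)\le1,\qquad \varepsilon=\ln\frac{1-\kappa}\kappa,\qquad m_i=2|\varepsilon|,\qquad c=m_i-2\varepsilon,$$
so that $q(c)=ze^{2\varepsilon}$. Let $0<t<1/2$.

- If $\varepsilon>0$, take $\theta=t$ and $m_e=0$, so that $a=c$. Write $(u,s)=(y,x)$.
- If $\varepsilon<0$, take $\theta=1-t$ and $m_e=m_i-tc>0$, so that $b=c$. Write $(u,s)=(x,y)$.

If $M_e$ sells anything, then $0<x<y<1$, because the support is unbounded and $p_e>0$. In both cases, (3) and Proposition 1(i) give

$$\frac Ht=R_c(u)-R_c(s)-\frac{V(m_i)-R_{m_i}(s)}t,\qquad \frac rt=\frac{(1-t)(u-s)^2}{(1-t)u+ts}. \tag{15}$$

Taking $(u,s)=(q(c),z)$ shows that $g\ge tg_0$, where $g_0=V(c)-R_c(z)>0$. Since $R_c$ is bounded, we also have $g=O(t)$.

*Step 2: the limiting problem.* Let
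$$\ell(u)=R_c(u)-R_c(z)-\alpha\frac{(u-z)^2}u,\qquad 0<u\le1.$$
This function is concave. At $u_0=ze^\varepsilon$, equation (9) gives $\ell'(u_0)=\varepsilon-\alpha(1-e^{-2\varepsilon})=0$, so $u_0$ is its maximizer. Using $\alpha(1-e^{-\varepsilon})^2=\varepsilon(1-2\kappa)$, we find
$$\frac{\ell(u_0)}{u_0}=1+2\kappa\varepsilon-(1+2\varepsilon)e^{-\varepsilon},\qquad \frac{g_0}{u_0}=e^\varepsilon-(1+2\varepsilon)e^{-\varepsilon}.$$
Since $\kappa e^\varepsilon=1-\kappa$, it follows that $\max\ell=\kappa g_0$.

*Step 3: passing to the limit.* We claim that as $t\to0$, uniformly over all offers,

$$H-\alpha r\le(\kappa+o(1))\,g. \tag{16}$$

If $M_e$ sells nothing, then $H\le0=r$, and there is nothing to prove. Since $g\ge tg_0$, a failure of (16) would give $\delta>0$ and a sequence of outcomes, with $t\to0$, for which $(H-\alpha r)/t\ge\kappa g_0+\delta$.

Along this sequence, (15) forces $V(m_i)-R_{m_i}(s)=O(t)$, so $s\to z$. Pass to a subsequence on which $u\to u_\infty$. If $u_\infty=0$, then $r/t\to\infty$ while $H/t$ is bounded above, which is impossible. Otherwise, (15) gives $\limsup(H-\alpha r)/t\le\ell(u_\infty)\le\kappa g_0$, again a contradiction. This proves (16).

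*Step 4: the outside option.* Consider an accepted offer with a bonus $\tau\ge0$ per unit of market, so that $r+\tau\ge\rho g$. Since $0<\alpha\le1$,
$$H-r-\tau\ \le\ H-\alpha r-(1-\alpha)(r+\tau)\ \le\ \big(\kappa-(1-\alpha)\rho+o(1)\big)g.$$
Let $t\to0$ and take the infimum over $\kappa$. Excluding $\kappa=1/2$ does not change the infimum, by continuity, so (7) completes the proof. ∎

**Proof of Proposition 3.** Let $n\ge2$, so that $P(q)=(1-q)^{1/n}$. Put $z=(n-1)/(n+1)$ and
$$m_i=R'(z)=\frac{n+1}{2n}P(z)\in(0,1).$$
With $k=-R''(z)$, differentiation gives
$$k\varphi(z)=2+\frac{(n-1)^2}{2n}.$$
Choose $n$ so large that $8/(k\varphi(z))<\rho$.

Take $\theta=1/2$ and $m_e=(m_i-\delta)/2$, and let $\delta\downarrow0$. Put $L(q)=V(m_i)-R_{m_i}(q)$, which is $(k/2+o(1))(q-z)^2$ as $q\to z$. Then
$$2H=\delta(y-x)-L(x)-L(y).$$
Taking $x=z-\delta/k$ and $y=z+\delta/k$ shows that $g\ge(1-o(1))\delta^2/(2k)$.

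Consider any outcome with $H\ge0$ in which $M_e$ sells. Then $L(x)+L(y)\le\delta$, so $x$ and $y$ tend to $z$, uniformly over such outcomes. Hence $(k/4-o(1))(y-x)^2\le\delta(y-x)$, and $y-x\le(4+o(1))\delta/k$. By Proposition 1(i), for small $\delta$,
$$r=\frac{(y-x)^2}{2\varphi(x)+2\varphi(y)}\le\frac{(4+o(1))\delta^2}{k^2\varphi(z)}\le\frac{8+o(1)}{k\varphi(z)}\,g<\rho g.$$
Every accepted offer therefore has $H<0$ and $r\ge\rho g$. Thus $\Delta\le-\rho G<0$. ∎

**Proof of Proposition 4.** Order the brands as $0=\theta_0<\theta_1<\dots<\theta_{n+1}=1$. Index $0$ denotes no purchase, at price zero, and index $n+1$ denotes $M_i$. Let $d_j=\theta_j-\theta_{j-1}$, and let $x_j$ be the total sales of brands $j,\dots,n+1$. The prices $p_j=\sum_{k\le j}d_kP(x_k)$ produce these sales. Joint profit is $\sum_jd_jR(x_j)$ minus a linear cost.

*Step 1: the offer.* Take a joint optimum $x^*$, discard the exterior manufacturers that sell nothing in it, and relabel. Put $x_j=(1-\kappa^*)z+\kappa^*x_j^*$. Then $1>x_1>\dots>x_{n+1}>0$. Let $M_i$ charge $p_{n+1}$, and choose $w_j$ so that buyer $j$'s margin at $p_j$ is
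$$\mu_j=\frac{x_j-x_{j+1}}{\varphi(x_j)/d_j+\varphi(x_{j+1})/d_{j+1}}.$$
Each buyer's demand is log-concave in its own price, as in Proposition 1. By (10), the prices $p_j$ form an equilibrium.

*Step 2: the guarantee.* As in (5), buyer $j$'s profit satisfies, for every $u$,
$$r_j\le d_j\frac{(x_j-u)^2}{\varphi(x_j)}+d_{j+1}\frac{(u-x_{j+1})^2}{\varphi(x_{j+1})}.$$
Choose $u$ to be the point of $[x_{j+1},x_j]$ nearest to $z$. An index $k$ with $x_k\ge z$ can then contribute a nonzero term only for $j=k$. An index with $x_k\le z$ can do so only for $j=k-1$. In either case the term is at most $d_k(x_k-z)^2/\varphi(x_k)$. Lemma 1, with $\alpha(\kappa^*)=1$, now gives
$$H-\kappa^*g\ \ge\ \sum_kd_k\frac{(x_k-z)^2}{\varphi(x_k)}\ \ge\ \sum_jr_j.$$

*Step 3: uniqueness.* For $s<t$ with $F(s)<F(t)$, let
$$E_j(s,t)=\frac{f(s+)/d_j+f(t-)/d_{j+1}}{F(t)-F(s)}.$$
Truncations of $f$ are log-concave, so their hazard rates are nondecreasing and their reversed hazard rates are nonincreasing. Thus $E_j$ cannot increase when the interval $[s,t]$ is enlarged. At the prices $p$, buyer $j$ serves an interval on which $E_j=1/\mu_j$.

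Let $p'$ be any pure equilibrium. Suppose $\min_j(p_j'-p_j)<0$, and let $j$ attain this minimum. Its customer interval at $p'$ contains its interval at $p$. The quality gaps to its competitors are at least $d_j$ below and $d_{j+1}$ above, so $|D'_+|/D\le1/\mu_j$ at $p'$. Its margin is less than $\mu_j$, so it gains by raising its price. This contradiction shows that $p'\ge p$.

Each buyer can now earn a positive profit by charging $p_j$. Hence every buyer sells at $p'$, and so does $M_i$. The first-order conditions then say that each margin equals $1/E_j$ on the new interval. If $\max_j(p_j'-p_j)>0$, a buyer attaining this maximum serves a subinterval of its original customers. Its margin is then at most $\mu_j$, which contradicts $p_j'>p_j$. Thus $p'=p$. ∎

**Proof of Proposition 5.** (i) Here $V(m_i)=1/4$ and $g=(\theta-1)/4>0$. If $p_e\ge\theta p_i$, total sales are $\bar F(p_i)$, and by (1) each unit brings $M_i$ at most $p_i$. It therefore earns at most $1/4$ per unit of market.

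If $p_e<\theta p_i$, only $M_e$ can sell. When it does, its first-order condition gives $p_e=(\theta+w)/2$, and $M_i$ earns $w(\theta-w)/(2\theta)\le\theta/8\le1/4$.

(ii) If $m_e>\theta m_i$, then $b>m_i$, $(x^*,y^*)=(q(b),z)$, and $g=(\theta-1)V(b)$. If $m_e\le\theta m_i$, the identity
$$J=R_a(y)+(\theta-1)R_a(x)-(m_i-a)(y-x)$$
gives $x^*=y^*=q(a)$. In this case $g=\theta V(a)-V(m_i)$ lies between $(\theta-1)V(a)$ and $\theta V(a)$.

In both cases $x^*>0$. Put $r_1=(\theta-1)(x^*)^2/\varphi(x^*)$. By (2) and Proposition 1(iii)–(iv), we have $r_1\le g$, and the joint optimum can be induced with any profit $r\in[r_1,g]$. If $\tilde\rho g\ge r_1$, choose $r=\tilde\rho g$. Then $M_i$ keeps the share $1-\tilde\rho\ge\tilde\rho\ln(1/\tilde\rho)$.

If $\tilde\rho g<r_1$, consider $x=\kappa x^*$ and $y=(1-\kappa)z+\kappa y^*$. Proposition 1(iii) gives $r=(\theta-1)x^2/\varphi(x)$. This runs continuously from $0$ to $r_1$, so we can choose $\kappa$ with $r=\tilde\rho g$. Use concavity for the first term of $J$ in (4), and Lemma 1 with $s_0=0$ for the second. This gives
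$$H/g\ \ge\ \kappa+\tilde\rho\ln(1/\kappa)\ \ge\ \tilde\rho+\tilde\rho\ln(1/\tilde\rho),$$
as required. Under each of these offers $M_i$ earns at least $V(m_i)$, while its own product contributes at most $V(m_i)$. Hence $w\ge0$.

Finally, let $f(v)=e^{-v}$ and $m_e>\theta m_i$, so that $g=(\theta-1)x^*$. An offer under which $M_e$ sells nothing has $H-r\le0$. If $M_e$ sells $x>0$, then (10) gives $r\ge(\theta-1)x$, and (4) gives $H\le(\theta-1)R_b(x)$. With $\xi=x/x^*$ and $\eta=r/g$, an accepted offer therefore satisfies
$$\eta\ge\max\{\xi,\rho\},\qquad H/g\le\xi(1-\ln\xi).$$
If $\eta>1$, then $H-r<0$. Otherwise, since $\xi(1-\ln\xi)$ increases on $(0,1]$,
$$(H-r)/g\le\eta\ln(1/\eta)\le\tilde\rho\ln(1/\tilde\rho).\qquad∎$$

**Proof of Proposition 6.** Sufficiency follows from Proposition 2(i).

For necessity, observe that a suitable choice of $A/\hat A$ and $K$ produces any ratio $N/G<V(m_i)/g$. In both families below, $m_i$ is fixed and $g\to0$, so the given $\sigma$ can be realized.

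If $\rho\le1$ and $\sigma<-\Phi(\rho)$, the instances in the proof of Proposition 2(ii) give $N+\Delta<0$ for suitable $\kappa$ and all small $t$.

If $\rho>1$, let $v$ be uniform on $[0,1]$, let $m_e=0$, and fix $m_i<1$ with $\rho m_i^2>1$. For $\theta<1-m_i$ we have $g=\theta m_i^2/(4(1-\theta))$, which tends to zero with $\theta$. Since $w\ge0$, every offer gives $r\le\theta V(0)=\theta/4<\rho g$. No offer is accepted. ∎

**Proof of Proposition 7.** Assume ii. Then $\bar v<\infty$, and on $[0,q(0)]$ the function $P$ is affine and $\varphi$ is a positive constant. This interval contains $[x^*,y^*]$. For $u\in[x^*,y^*]$, relation (13) therefore holds with equality at $c=a$, and also at $c=b$ if $x^*>0$.

If $x^*>0$, the minima in (5) and (14) are both attained in $[x^*,y^*]$, so $r(x^*,y^*)=g$.

If $x^*=0$, then $b\ge\bar v$, so
$$V(b)-R_b(z)=z(b-P(z))\ge z^2/\varphi.$$
Evaluating (14) at $z$ and using the algebraic identity (5) gives $r(0,y^*)\le g$. Also $g\le\theta V(a)=\theta(y^*)^2/\varphi$.

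In either case, Proposition 1 and (12) provide an offer with $H=r=g$. It is accepted whenever $\pi^0\le G$ and leaves $M_i$ its closed-supply profit. This proves i.

Conversely, assume i. Let $y^*=q(0)$ and take any $x^*\in(0,y^*)$. Put $b=R'(x^*)$, $m_e=0$, and $m_i=(1-\theta)b$. Then $(x^*,y^*)$ is the unique joint optimum, and $g>0$.

For every $\rho<1$, statement i gives an outcome with $g\ge H\ge r\ge\rho g$. As $\rho\to1$, the sales in these outcomes converge to $(x^*,y^*)$, by compactness and uniqueness of the optimum. Proposition 1(i) then gives
$$r(x^*,y^*)=g=\theta V(0)+(1-\theta)V(b)-V((1-\theta)b)$$
for every $\theta\in(0,1)$. Divide by $\theta$ and let $\theta\to0$. Since $V'(b)=-x^*$, we obtain
$$\frac{(y^*-x^*)^2}{\varphi(y^*)}=V(0)-R(x^*).$$
By (2), this says that $P(x^*)=(2y^*-x^*)/\varphi(y^*)$. As $x^*$ was arbitrary, $P$ is affine on $(0,q(0))$, which is ii. ∎
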